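# When can a regression discontinuity design be turned into a randomized experiment? A generalized reflection of the data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Reflection methods remove boundary effects from one estimator at a time. We ask whether they can be removed from the data. We study sharp regression discontinuity (RD) designs whose unknown design density is bounded above and below, and whose conditional outcome densities are bounded away from zero and Hölder smooth in each coordinate. Let $s$ be the smoothness in the running variable, and let $\Gamma$ be the sum of the reciprocal smoothness exponents of the covariates and continuous outcomes. If $\Gamma<2$ and the number of outcome categories is fixed, we convert all but an arbitrarily small fraction of an RD sample into a sample that is asymptotically indistinguishable, in total variation, from a randomized experiment. The experiment has the same treatment effects at the cutoff and the same smoothness exponents, with a larger Hölder constant. Uniform guarantees under bounded loss for effects at the cutoff therefore pass from experiments to RD designs. The threshold is sharp: if $\Gamma>2$, $s>1$ and some outcome is continuous, no such conversion exists. For a categorical outcome with no covariates and $s>1$, the threshold lies at $n^{2s/(2s+1)}$ categories, up to a logarithm. Below it we can also extract an experiment conducted exactly at the cutoff, of any size $o(n^{2s/(2s+1)})$, and this order is optimal. With many more than $n^{4/3}$ categories the optimal order falls to $n^{2/3}$, however large $s$ is.

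**Keywords:** regression discontinuity designs; Hestenes' extension; comparison of experiments; local randomization; Bernoulli factory.

**JEL codes:** C14, C21. **AMS codes:** 62B15, 62G08.

## 1 Introduction

Regression discontinuity (RD) designs owe much of their standing to a comparison with randomized experiments. Lee (2008) argued that treatment is as good as randomly assigned at the cutoff, and Cattaneo et al. (2015) analyze a window around the cutoff as an experiment. The comparison is not literally correct under the continuity conditions of Hahn et al. (2001), as Sekhon and Titiunik (2017) point out. Treated and untreated units never share a value of the running variable, so the point of interest lies on the boundary of both samples. A method designed for experiments may be badly biased there.

The usual response is to repair each method separately. Local polynomials repair the estimation of a mean (Cheng et al., 1997; Porter, 2003), and the optimal boundary kernel is known for some classes (Gao, 2017). Following Mynbaev and Martins-Filho (2019), Xie (2018) proposed another repair. The regressions on the two sides are continued smoothly past the cutoff by the reflection of Hestenes (1941), and the resulting estimator has the bias of a kernel estimator at an interior point. Once both regressions have been continued, they describe a population in which either treatment could be given at every value of the running variable. This suggests a more general question. Can the RD sample itself be transformed into a randomized experiment on such a population?

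In this paper we show that it can, and we locate the threshold at which this stops being possible. We assume a design density bounded above and below, and positive, Hölder smooth conditional outcome densities (Assumption 1). Let $s$ be the smoothness in the running variable. Let $\Gamma$ be the sum of the reciprocal exponents of the covariates and continuous outcomes, and $k$ the number of outcome categories. The answer is governed by

$$\lambda_n=k^{-1}\,n^{s(2-\Gamma)/(2s+1)}. \tag{1}$$

Our conversion sets aside a fraction $\varepsilon$ of the sample as donors and reassigns treatment to the other units by fair coins. A unit whose treatment is unchanged keeps its outcome. Any other unit receives an outcome generated from donors across the cutoff. Theorem 1 shows that, if $\lambda_n/\log n\to\infty$, the joint law of the output approaches that of an i.i.d. randomized experiment in total variation. The population in this experiment is observationally equivalent to the true one under the RD design, and is equally smooth apart from a larger Hölder constant. Hence a uniform guarantee for an estimator, test or confidence set for effects at the cutoff carries over from experiments. For the mean of a bounded outcome without covariates, the condition holds for every $s>0$.

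Theorem 2 is a converse. Suppose that $s>1$, that $\lambda_n\to0$, and that the outcome has a continuous component or a growing number of categories. Then every conversion has worst-case total variation error tending to one, even if the design is known to be uniform.

Theorem 3 concerns local randomization in designs without covariates. Tests based on the observations closest to the cutoff use a fixed number of them (Canay and Kamat, 2018) or $o(n^{2/3})$ of them (Bugni and Canay, 2021, for densities). When $\lambda_n/\log n\to\infty$, we produce an experiment at the cutoff of any size $o(n^{2s/(2s+1)})$, which is the optimal order. For categorical outcomes with $k/n^{4/3}\to\infty$, no method exceeds the order $n^{2/3}$, although an actual experiment yields any size $o(n^{4/5})$ when $s\ge2$. For this task the first-order boundary bias cannot be corrected.

Several ingredients come from earlier work. Comparison by randomization is due to Le Cam (1964). Schuster (1985) and Cowling and Hall (1996) place pseudo-data beyond a boundary to correct a kernel estimator, but their augmented samples are not i.i.d. Our extension uses the partitions of Whitney (1934) and the reflected boxes of Jones (1981). We turn a density into a binary regression by a standard device (Hastie et al., 2009, Section 14.2.4). Negative weights are handled by a Bernoulli factory (Keane and O'Brien, 1994; Nacu and Peres, 2005); Lou et al. (2024) treat signed kernels in other reductions by rejection sampling. To our knowledge the conversion, its threshold and the optimal sizes in Theorem 3 are new.

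Section 2 constructs the conversion and gives its consequences. Section 3 proves the converse. Section 4 studies experiments at the cutoff, and Section 5 concludes. Three supporting lemmas are proved in the Appendix.

## 2 A Hestenes-based conversion of the sample

A unit has a running variable $X\in[-1,1]$, covariates $Z\in[0,1]^d$ and potential outcomes $Y(0),Y(1)$ in

$$\mathcal Y=\{1,\dots,k\}\times[0,1]^q .$$

The integers $d,q\ge0$ are fixed, while $k\ge1$ may depend on $n$. Let $\nu$ be the uniform distribution on $\mathcal Y$, and write $v=(z,y)$. A *population* is a triple $P=(f,p_0,p_1)$. Here $f$ is the density of $(X,Z)$ with respect to the uniform distribution, and $p_a(y|x,z)$ is the conditional $\nu$-density of $Y(a)$.

For $t>0$, let $\lfloor t\rfloor$ be the largest integer strictly below $t$. For a function on an interval put

$$\|g\|_{C^t}=\max_{j\le\lfloor t\rfloor}\sup|g^{(j)}|+\sup_{u\ne u'}\frac{|g^{(\lfloor t\rfloor)}(u)-g^{(\lfloor t\rfloor)}(u')|}{|u-u'|^{t-\lfloor t\rfloor}} .$$

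Fix an exponent $s_0=s>0$ for $x$, and exponents $s_1,\dots,s_{d+q}>0$ for the continuous coordinates of $v$. For a function of $(x,v)$, let $\|g\|$ be the supremum of the $C^{s_i}$ norms of its restrictions to lines in coordinate $i$, over all such lines and all $i\ge0$. Set

$$\Gamma=\sum_{i=1}^{d+q}1/s_i,\qquad h_n=n^{-1/(2s+1)},$$

so that (1) reads $\lambda_n=nh_n^{1+s\Gamma}/k$.

**Assumption 1.** *For some $L>1$, the population belongs to the class $\mathcal P(L)$ defined by $1/L\le f\le L$, $p_a\ge1/L$ and $\|p_a\|\le L$ for $a=0,1$.*

The density $f$ need not be continuous. An observation is $(X,Z,D,Y(D))$. Its law is denoted by $P_{RD}$ when $D=1\{X\ge0\}$, and by $P_{RE}$ when $D$ is an independent fair coin. By continuity, $P_{RD}$ determines $p_0$ and $p_1$ at $x=0$.

A *conversion* $\mathsf R_n$ is a randomized map applied to $n$ observations. It may depend on the class $\mathcal P(L)$, but not on $P$. We write $\mathsf R_nP_{RD}^n$ for the law of its output and $\mathrm{TV}$ for total variation distance. We use the standard bound $\mathrm{TV}(Q_1^N,Q_2^N)^2\le N\int(\sqrt{dQ_1}-\sqrt{dQ_2})^2$. Constants $C,c>0$ depend only on $L,d,q$, the exponents and the degree $\rho$ chosen below. A subscript $w$ or $\varepsilon$ marks further dependence.

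### 2.1 An extension with observed nodes

Hestenes continues $g$ to $x<0$ by $\sum_jk_jg(-w_jx)$, with coefficients that reproduce polynomials. There are two obstacles to applying this formula to a sample. No observation falls at the nodes $-w_jx$, and some coefficients are negative once slopes have to be matched. We remove the first obstacle here by using observations as nodes. We describe the extension of $p_1$ to $x<0$; that of $p_0$ is its mirror image.

*Marks.* Give each donor a mark $S\in\{0,1\}$ by a fair coin. If $S=0$, overwrite its outcome with an independent draw from $\nu$. Call the resulting $W=(X,Z,Y)$ the donor's position. On $x\ge0$ the position has density $f(1+p_1)/2\ge1/(2L)$, and

$$\pi(x,v):=\Pr\{S=1\mid W=(x,v)\}=\frac{p_1(y|x,z)}{1+p_1(y|x,z)} .$$

On this region $\|\pi\|\le C$ and $2b\le\pi\le1-2b$, where $b=1/(2+2L)$.

*Tiles and boxes.* For $0<t\le1$, divide coordinate $i\ge1$ into $\lceil t^{-s/s_i}\rceil$ equal intervals. A *tile* of scale $t$ is a product of such intervals together with one category. For a tile $J$, let $J^*$ be its union with the tiles of the same category that touch it.

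Choose smooth functions $\phi_J\ge0$ that sum to one, with $\phi_J$ supported in $J^*$. Their derivatives of order $\alpha$ in a coordinate of side length $l$ are to be $O(l^{-\alpha})$. Products of normalized translates of one bump function have these properties.

Put $t_j=2^{-j}$. The *boxes* of level $j\ge0$ are the sets $B=(t_j/2,t_j]\times J$, with $J$ a tile of scale $t_j$. Distinct boxes are disjoint up to null sets. Under the uniform distribution a box has mass

$$|B|\asymp t_j^{1+s\Gamma}/k. \tag{2}$$

*Interpolation.* Fix an integer $\rho\ge\max_is_i$. Let $\mathbb P$ be the polynomials of degree at most $\rho$ in each continuous coordinate, and let $r=\dim\mathbb P$. Interpolation from $\mathbb P$ on a product grid inside the open unit cube has a unique solution. By continuity, the same holds when the $r$ nodes range over sufficiently small disjoint closed cubes around the grid points. By compactness, the Lagrange polynomials then satisfy $\sum_i|\ell_i|\le\Lambda$ on $[-3,3]^{1+d+q}$, for a constant $\Lambda\ge1$.

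Rescale the unit cube onto $B$, and call the images of the small cubes the *cells* $B_1,\dots,B_r$. The bound $\sum_i|\ell_i|\le\Lambda$ now holds on $[-t_j,t_j]\times J^*$. Let $W_1,\dots,W_r$ be independent, with $W_i$ distributed as a position conditioned to lie in $B_i$. Define

$$\Pi_B(x,v)=E\sum_{i=1}^r\ell_i(x,v;W_1,\dots,W_r)\,\pi(W_i),\qquad \pi_j(x,v)=\sum_{B\text{ of level }j}\phi_J(v)\,\Pi_B(x,v).$$

Each $\Pi_B$ is a nonrandom member of $\mathbb P$. By Lemma 1(a), $|\pi_j(x,v)-\pi(0,v)|\le Ct_j^{\min(s,1)}$ for $|x|\le t_j$. Fix $j_0$, depending only on our constants, so that $b\le\pi_j\le1-b$ there for all $j\ge j_0$.

*The extension.* Let $\chi$ be smooth and nonincreasing, equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. For a stretch factor $w\ge1$, put $\chi_j(x)=\chi(w|x|/t_j)$ and $\psi_j=\chi_j-\chi_{j+1}$. Then $\psi_j\ge0$, and $\psi_j$ vanishes unless $t_j/4\le w|x|\le t_j$. Set $\tilde\pi=\pi$ for $x\ge0$ and

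$$\tilde\pi(x,v)=\sum_{j\ge j_0}\psi_j(x)\,\pi_j(x,v)+\frac{1-\chi_{j_0}(x)}2,\qquad x<0. \tag{3}$$

As in Hestenes' formula, the value at $x$ is extrapolated from nodes at a distance of order $w|x|$ on the other side. Finally let

$$\tilde p_1(y|x,z)=\frac{\tilde\pi/(1-\tilde\pi)}{\int\tilde\pi/(1-\tilde\pi)\,d\nu} . \tag{4}$$

This is a conditional density, and it equals $p_1$ on $x\ge0$. We have $b\le\tilde\pi\le1-b$, and $\|\tilde\pi\|\le C_w$ by Lemma 1(c). Hölder bounds are preserved, up to constants, by smooth compositions, integration over $y$ and products. Hence $\tilde P=(f,\tilde p_0,\tilde p_1)$ satisfies

$$\tilde P\in\mathcal P(C_w),\qquad \tilde P_{RD}=P_{RD}. \tag{5}$$

### 2.2 Sampling from the extension

To deal with the negative weights we use the following result.

**Bernoulli factory** (Nacu and Peres, 2005). *Let $I\subset(0,1)$ be a closed interval and let $F:I\to(0,1)$ be real analytic. There is an algorithm that uses independent tosses of a coin with unknown heads probability $u\in I$, and returns heads with probability exactly $F(u)$. For each $u\in I$, the number $H$ of tosses that it uses has an exponential tail.*

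The tail bound can be taken uniform in $u$. Indeed, $\{H>i\}$ is determined by the first $i$ tosses, so

$$\Pr\nolimits_{u'}(H>i)\le\max\Big\{\frac{u'}u,\frac{1-u'}{1-u}\Big\}^i\Pr\nolimits_u(H>i).$$

An exponential bound at $u$ thus extends to a neighborhood of $u$, and $I$ is compact.

A finite sample has no donors in very small boxes, so we stop at a level $j_n\ge j_0$. In (3), drop the terms with $j>j_n$ and replace $\psi_{j_n}$ by $\chi_{j_n}$. Call the resulting weights $\psi_j^{(n)}$, the function $\tilde\pi^{(n)}$, and the density obtained from (4) $\tilde p_1^{(n)}$. We still have $b\le\tilde\pi^{(n)}\le1-b$.

The *basic coin* at a point $(x,v)$ with $x<0$ is tossed as follows.

1. Select the box of level $j$ and tile $J$ with probability $\psi_j^{(n)}(x)\phi_J(v)$. With the remaining probability select no box, set $\xi=1/2$ and go to step 3.
2. Take the first unused donor $(W_i,S_i)$ from each cell of the box, and set $\xi=\sum_i\ell_i(x,v;W_1,\dots,W_r)S_i$. These donors are not used again.
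3. Return heads with probability $1/2+\xi/(4\Lambda)$.

With an unlimited supply of donors, $|\xi|\le\Lambda$ and $E\xi=\tilde\pi^{(n)}(x,v)$. Successive basic coins are then independent, with heads probability $1/2+\tilde\pi^{(n)}(x,v)/(4\Lambda)$. Apply the factory to

$$F\Big(\frac12+\frac u{4\Lambda}\Big)=\frac{bu}{1-u},\qquad b\le u\le1-b,$$

which takes values in $[b^2,1-b]$.

To *impute* an outcome at $(x,z)$, propose $y\sim\nu$ and run the factory on the basic coin at $(x,z,y)$. Accept $y$ if the factory returns heads, and otherwise start again. The accepted outcome has density $\tilde p_1^{(n)}(\cdot|x,z)$.

The conversion $\mathsf R_n$ retains the first $N=\max\{i\in\mathbb Z:i\le(1-\varepsilon)n\}$ units and makes the others donors. Each retained unit keeps $(X,Z)$ and receives a new treatment by a fair coin. If this agrees with its actual treatment, it keeps its outcome. Otherwise its outcome is imputed. If a cell runs out of donors, the output is arbitrary.

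**Theorem 1.** *Let $L>1$ and $0<\varepsilon<1$. There are constants $L'$ and $C_\varepsilon$, independent of $n$ and $k$, and a choice of $w$ and $j_n$ with the following property. For every $P\in\mathcal P(L)$, the population $\tilde P$ belongs to $\mathcal P(L')$, satisfies $\tilde P_{RD}=P_{RD}$, and for $n\ge2$*

$$\mathrm{TV}\big(\mathsf R_nP_{RD}^n,\ \tilde P_{RE}^N\big)\le C_\varepsilon\Big\{\Big(\frac{\log n}{\lambda_n}\Big)^{\frac{2s+1}{2+2s\Gamma}}+\frac1n\Big\}. \tag{6}$$

*In particular the distance tends to zero uniformly if $\lambda_n/\log n\to\infty$, as is the case when $k$ is fixed and $\Gamma<2$.*

*Proof.* Let $j_n$ be the last level at which $n|B|\ge C_1\log n$, where $C_1$ is chosen below and depends on $\varepsilon$. If no level $j\ge j_0$ qualifies, then $\lambda_n\le n/k\le C_\varepsilon\log n$ by (2), and (6) holds for an arbitrary output. Assume therefore that $j_n\ge j_0$.

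Continue the donor sample to an infinite i.i.d. sequence. The donors that fall in the different cells form independent i.i.d. sequences with the corresponding conditional laws. Run the algorithm on these infinite supplies. No donor is used twice, so the retained units are processed independently. The output has exactly the law $(\tilde P^{(n)}_{RE})^N$, where $\tilde P^{(n)}=(f,\tilde p_0^{(n)},\tilde p_1^{(n)})$. The actual algorithm gives the same output unless it exhausts a cell.

We first bound the probability of exhaustion. There are at least $\varepsilon n$ donors, and each lies in a given cell of $B$ with probability at least $c_0|B|$. By Chernoff's inequality, the cell holds fewer than $c_0\varepsilon n|B|/2$ donors with probability at most $\exp(-c_0\varepsilon n|B|/8)$.

Let $U_B$ be the number of times that $B$ is selected in the run with infinite supplies. A unit can select $B$ only while $(X,Z,y)$, with $y$ the current proposal, lies in $[-t_j/w,0)\times J^*$. This set has uniform mass at most $C|B|/w$. Lemma 2, the bound $f\le L$ and independence across units give

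$$Ee^{\gamma U_B}\le(1+C_2|B|/w)^N\le\exp(C_2n|B|/w),$$

where $\gamma$ and $C_2$ do not depend on $w$. Choose $w=\max\{1,4C_2/(\gamma c_0\varepsilon)\}$. Then

$$\Pr\{U_B>c_0\varepsilon n|B|/2\}\le\exp(-\gamma c_0\varepsilon n|B|/4).$$

Take $C_1\ge2$ so large that both exponential bounds are at most $n^{-2}$. The boxes in use, on both sides of the cutoff, are disjoint and have mass at least $1/n$. There are thus at most $n$ of them, and exhaustion has probability at most $(r+1)/n$.

We next remove the truncation. For $x<0$,

$$\tilde\pi^{(n)}-\tilde\pi=\sum_{j>j_n}\psi_j\,(\pi_{j_n}-\pi_j).$$

This vanishes for $|x|>t_{j_n}$, and is bounded by $Ct_{j_n}^s$ elsewhere by Lemma 1(a). The same is true of $\tilde p_a^{(n)}-\tilde p_a$. The densities are bounded away from zero, so

$$\mathrm{TV}\big((\tilde P_{RE}^{(n)})^N,\tilde P_{RE}^N\big)\le C\big(nt_{j_n}^{2s+1}\big)^{1/2}=C\,(t_{j_n}/h_n)^{s+1/2}.$$

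By (2) and the maximality of $j_n$, we have $(t_{j_n}/h_n)^{1+s\Gamma}\le C_\varepsilon\log n/\lambda_n$. This proves (6). The other claims are (5). □

The stretch factor $w$ is what makes a small donor sample sufficient: a thin layer of recipients draws on a layer of donors about $w$ times as thick. The price is a larger Hölder constant. The familiar loss of efficiency at a boundary is carried by the passage from $L$ to $L'$.

### 2.3 Consequences and a comparison with Gaussian approximations

**Corollary 1.** *Consider a decision problem whose loss takes values in $[0,1]$ and depends on the population only through $P_{RD}$. Suppose a rule based on $N$ observations from a randomized experiment has risk at most $R$ on $\mathcal P(L')$. Applied to the converted RD sample, it has risk at most $R$ plus the right side of (6) on $\mathcal P(L)$.*

*Proof.* The losses under $P$ and $\tilde P$ coincide, and the two laws of the data differ by at most (6). □

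The corollary covers error probabilities of estimators, size and power of tests, and coverage of confidence sets. The target may be any feature of the two conditional outcome distributions at the cutoff, such as a mean effect, a quantile effect or an effect as a function of the covariates. It does not cover effects away from the cutoff, which in $\tilde P$ are artifacts of the extension.

The opposite comparison is elementary. From an experiment with $(2+\varepsilon)n$ units, keep those with $D=1\{X\ge0\}$. They form an RD sample, and with probability tending to one there are at least $n$ of them. When $\lambda_n/\log n\to\infty$, each design can therefore simulate the other, up to constants in the sample size and in $L$.

**Corollary 2.** *Suppose that there are no covariates, that $1/L\le f\le L$ and $|Y(a)|\le1$, and that the regressions $m_a(x)=E(Y(a)|X=x)$ satisfy $\|m_a\|_{C^s}\le L$ for some $s>0$. The conditional distributions are otherwise arbitrary. Then the RD sample can be converted into a randomized experiment of size $N$ with two-valued outcomes, with total variation error at most $C_\varepsilon\{n^{-s}(\log n)^{s+1/2}+n^{-1}\}$. Its regressions have $C^s$ norm at most $C_\varepsilon$, and equal $m_1$ on $x\ge0$ and $m_0$ on $x\le0$, respectively.*

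*Proof.* Replace $Y$ by $\pm2$ with probabilities $1/2\pm Y/4$. The regressions are unchanged, and the conditional densities are $1\pm m_a/2$. Apply Theorem 1 with $k=2$, $d=q=0$ and a larger $L$. □

**Remark 1.** Suppose $P$ is smoother than assumed, with all exponents multiplied by a common factor and still at most $\rho$. The tiles depend only on the ratios $s/s_i$, so Lemma 1 shows that the same $\tilde P$ has the larger exponents as well. The conversion thus preserves additional smoothness that an adaptive procedure might exploit.

**Remark 2.** In Gaussian white noise one can reflect the data linearly and add independent noise to restore the covariance. Passing to white noise, however, requires smoothness above half the full dimension (Brown and Low, 1996; Nussbaum, 1996; Brown and Zhang, 1998; Reiß, 2008). For equal exponents that condition is $1/s+\Gamma<2$. Theorem 1 omits the term $1/s$ and allows an unknown, discontinuous design density.

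## 3 When no conversion exists

The quantity $\lambda_n$ is the order of the expected number of observations in a box of scale $h_n$. When it is small, almost all such boxes are empty. Observing an outcome is then evidence in its favor, but failing to observe it is almost no evidence against it. The subtraction needed to match slopes can no longer be carried out.

We prove impossibility under a weaker requirement than the one met in Theorem 1. Let $\mathcal E(P,L')$ be the set of populations in $\mathcal P(L')$ that have the same $f$ as $P$ and the same $p_1$ at $x=0$.

**Theorem 2.** *Suppose that $s>1$, that $\lambda_n\to0$, and that either $q\ge1$ or $k\to\infty$. Fix $L'\ge L>1$ and $\kappa>0$, and let $N=\lceil\kappa n\rceil$. For every sequence of conversions $\mathsf R_n$,*

$$\sup_{P\in\mathcal P(L),\ f\equiv1}\ \inf_{\tilde P\in\mathcal E(P,L')}\mathrm{TV}\big(\mathsf R_nP_{RD}^n,\tilde P_{RE}^N\big)\longrightarrow1 .$$

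The proof uses the following populations. Take the $K$ tiles of some scale, and let $K_y$ be the number of tiles that share a given covariate rectangle. Fix a nonzero smooth function $\beta:[0,1]\to[0,1]$ that vanishes near the endpoints. Let $\beta_J$ be the product of its rescaled copies on the tile $J$, and zero elsewhere. If $d=q=0$, then $\beta_J$ is the indicator of a category. For $\theta\in\{-1,1\}^K$ put

$$e_\theta=\sum_J\theta_J\beta_J,\qquad \bar e_\theta(z)=\int e_\theta(z,y)\,\nu(dy).$$

Given a function $g$ with $|g|\le1/4$, define $P_\theta$ by

$$f=p_0=1,\qquad p_1(y|x,z)=1+g(x)\{e_\theta(z,y)-\bar e_\theta(z)\}. \tag{7}$$

Integrals over $v$ are taken with respect to the uniform distribution. We have $\int e_\theta^2=c_\beta:=(\int_0^1\beta^2)^{d+q}$. For independent fair signs,

$$E\Big(\int e_\theta\Big)^2\le\frac1K,\qquad E\,\bar e_\theta(z)^2\le\frac1{K_y}. \tag{8}$$

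*Proof of Theorem 2.* In this proof constants may also depend on $L'$ and $\kappa$. Fix $\zeta\in(0,1)$ and a small $\delta\in(0,1)$, to be chosen independently of $n$. Put $M=\zeta^2\delta^{-3}$ and define $\eta$ by $n\eta^{2s+1}=M$. Use the tiles of scale $\eta$. The hypotheses give

$$n\eta/K\to0,\qquad K_y\to\infty. \tag{9}$$

Let $\varphi$ be smooth and supported in $[-1,1]$, with $0\le\varphi\le1=\varphi(0)$. In (7) take

$$g(x)=\alpha\,\eta^s\,(x/\eta-\delta)\,\varphi(x/\eta).$$

For a small constant $\alpha$, independent of $\delta$ and $\zeta$, every $P_\theta$ lies in $\mathcal P(L)$ once $\eta\le1$. On the treated side $g$ is negative only on $[0,\delta\eta)$.

*Step 1: what smoothness forces on the experiment.* For $\tilde P\in\mathcal E(P_\theta,L')$ let $G(x)=\int\tilde p_1(y|x,z)\,e_\theta(z,y)\,dv$. Then $\|G\|_{C^s}\le L'$, and

$$G(0)=\int e_\theta-\alpha\delta\eta^s\Big(c_\beta-\int\bar e_\theta^2\Big)$$

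depends only on $\theta$. Put $a_0=\alpha c_\beta\delta/2$, and call $\theta$ *regular* if $G(0)\le-a_0\eta^s$. By (9), $1/K=o(\eta^{2s})$. It follows from (8) that the proportion of regular $\theta$ tends to one.

Let $\bar G(u)$ be $\eta^{-s}$ times the average of $G$ over $[-u\eta,u\eta]$. By Taylor's theorem, $|\bar G(u)-Q(u)|\le L'u^s$ for an even polynomial $Q$ of degree at most $\lfloor s\rfloor$ with $Q(0)=\eta^{-s}G(0)$. If $|\bar G(u)|\le1/\zeta$ for $u=1,\dots,\lceil s\rceil$, interpolation bounds the coefficients of $Q$ by $C/\zeta$. With $\sigma=\min(s,2)$ we then have, for regular $\theta$,

$$\bar G(u)\le-a_0+C_3u^\sigma/\zeta,\qquad 0<u\le1 .$$

Set $\tau=\{a_0\zeta/(2C_3)\}^{1/\sigma}$. As a function of $\delta$, the product $M\tau a_0^2$ is proportional to $\delta^{1/\sigma-1}$. Since $\sigma>1$, we can fix $\delta$ so small that

$$\tau<1,\qquad M\ge1,\qquad M\tau a_0^2\ge\zeta^{-2}. \tag{10}$$

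For regular $\theta$, every admissible $\tilde P$ therefore satisfies

$$\bar G(\tau)\le-a_0/2\qquad\text{or}\qquad\max_{u=1,\dots,\lceil s\rceil}|\bar G(u)|>1/\zeta. \tag{11}$$

*Step 2: an event that is likely in the experiment.* For a sample of size $N$ and $u\in\{\tau,1,\dots,\lceil s\rceil\}$ define

$$\omega_J(u)=\frac2{Nu\eta^{1+s}}\sum_{i=1}^ND_i\,1\{|X_i|\le u\eta\}\,\beta_J(Z_i,Y_i),\qquad \hat G(u)=\sum_J\theta_J\,\omega_J(u).$$

The weights $\omega_J(u)$ are nonnegative and do not involve $\theta$. Under $\tilde P_{RE}^N$, and for large $n$, the statistic $\hat G(u)$ has mean $\bar G(u)$ and variance at most $2/(\kappa uM)$. Also $E\sum_J\omega_J(u)\le\eta^{-s}$. A unit contributes to $\omega_J(u)$ with probability at most $L'u\eta/(2K)$, so by (9)

$$E\sum_J\omega_J(u)^2\le\frac2{Nu\eta^{2s+1}}\Big(1+\frac{L'^2Nu\eta}{2K}\Big)\le\frac3{\kappa uM}$$

for large $n$. Let $\mathcal A_\theta$ be the event that

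$$\sum_J\omega_J(u)\le\frac{\eta^{-s}}\zeta,\qquad\sum_J\omega_J(u)^2\le\frac3{\zeta\kappa uM}\qquad\text{for all the listed }u, \tag{12}$$

and that

$$\hat G(\tau)\le-a_0/4\qquad\text{or}\qquad\max_{u=1,\dots,\lceil s\rceil}|\hat G(u)|\ge1/(2\zeta). \tag{13}$$

Apply Markov's inequality to (12), and Chebyshev's inequality with (10) and (11) to (13). This gives $\tilde P_{RE}^N(\mathcal A_\theta)\ge1-C\zeta$ for all regular $\theta$ and all $\tilde P\in\mathcal E(P_\theta,L')$.

*Step 3: the event is unlikely after any conversion.* Draw $\theta$ uniformly, and compute the weights from the output of $\mathsf R_n$. Set them to zero if (12) fails. They are randomized statistics of the RD sample, so Lemma 3 applies. In its notation, (9) gives

$$n\int_0^1g^2\le M,\qquad \mu_0\le n\eta^{1+s}/K=o(\eta^s),\qquad K\mu_0^2=o(1).$$

Moreover $n\int_0^1g_-^2\le M\delta^3=\zeta^2$, so $\Delta\le\zeta+o(1)$.

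For large $n$ we have $\mu_0\eta^{-s}/\zeta\le a_0/8$. By the first inequality of Lemma 3, (12) and the first alternative in (13) hold together with probability at most

$$\frac{C}{\zeta M\tau a_0^2}+\Delta\le C\zeta .$$

By the second inequality, (12) and the second alternative hold together with probability at most

$$\frac C{\zeta M}\,\{1+2M+o(1)\}\,\zeta^2+C\Delta\le C\zeta .$$

The average of $\mathsf R_nP_{\theta,RD}^n(\mathcal A_\theta)$ over $\theta$ is thus at most $C\zeta$. Some regular $\theta$ satisfies the same bound with a larger constant. For this $\theta$, Step 2 shows that the distance to every admissible experiment is at least $1-C\zeta$. Since $\zeta$ is arbitrary, the theorem follows. □

For $s>1$, Theorems 1 and 2 give two thresholds. With a continuous outcome and fixed $k$, conversion is possible for $\Gamma<2$ and impossible for $\Gamma>2$. With a categorical outcome and no covariates, it is possible if $k\log n=o(n^{2s/(2s+1)})$ and impossible if $k/n^{2s/(2s+1)}\to\infty$.

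## 4 Experiments at the cutoff

Local randomization methods treat the data as an experiment in which the running variable plays no role. Assume $d=0$, and let $P_{LE}$ be the law of $(D,Y)$ when $D$ is a fair coin and $Y$ has density $p_D(\cdot|0)$. Call a sequence $N=N_n\ge1$ *attainable* if there are conversions such that

$$\sup_{P\in\mathcal P(L)}\mathrm{TV}\big(\mathsf R_nP_{RD}^n,P_{LE}^N\big)\to0 .$$

For attainable $N$, any two-sample permutation test of $p_0(\cdot|0)=p_1(\cdot|0)$ applied to the output controls size asymptotically, uniformly over the null. Its power differs by $o(1)$ from its power in an experiment on $N$ units located at the cutoff.

**Theorem 3.** *Let $d=0$ and $L>1$, and suppose that $k\ge2$ or $q\ge1$.*

*(a) Suppose $\lambda_n/\log n\to\infty$. Then $N$ is attainable if $N/n^{2s/(2s+1)}\to0$, and is not attainable if this ratio tends to infinity.*

*(b) Suppose $s\ge1$, $q=0$ and $k/n^{4/3}\to\infty$. Then $N$ is attainable if $N/n^{2/3}\to0$, and is not attainable if this ratio tends to infinity.*

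*(c) Suppose $s\ge2$, and let the input be a sample from $P_{RE}^n$ in place of $P_{RD}^n$. Then every $N=o(n^{4/5})$ is attainable, whatever the outcome space.*

*Proof.* (a) Choose a level $j=j(n)$ with $t_j/h_n\to0$ so slowly that $N=o(nt_j)$ and $n|B|/\log n\to\infty$ for the boxes of that level. Make all observations donors. For each of $N$ fair coins $D$, impute an outcome as in Section 2.2 from the side that has treatment $D$. Evaluate the basic coin at $x=0$, and select the box of level $j$ and tile $J$ with probability $\phi_J(y)$.

By Lemma 2,

$$Ee^{\gamma U_B}\le\exp\{N\nu(J^*)\}\le\exp(CN|B|/t_j)=\exp\{o(n|B|)\}.$$

As in the proof of Theorem 1, the probability of exhausting a cell tends to zero. With unlimited donors the outputs are i.i.d., and by Lemma 1(a) their conditional densities are within $Ct_j^s$ of $p_D(\cdot|0)$. Since $Nt_j^{2s}\to0$, the sequence $N$ is attainable.

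For the converse, take a function $e$ on $\mathcal Y$ with $|e|\le1$, $\int e\,d\nu=0$ and $\int e^2d\nu\ge1/2$. A cosine in one continuous coordinate or a balanced contrast of categories will do. Choose $\eta=o(h_n)$ with $N\eta^{2s}\to\infty$. Let $f=p_0=1$, and compare $p_1=1$ with $p_1=1+\alpha\eta^s\varphi(x/\eta)e(y)$ for small $\alpha$. The distance between the two RD samples is $O((n\eta^{2s+1})^{1/2})\to0$. The distance between the two targets tends to one, by Chebyshev's inequality for $\sum_iD_ie(Y_i)$. A conversion cannot increase total variation distance, so $N$ is not attainable.

(b) If $N=o(n^{2/3})$, choose $t=o(n^{-1/3})$ with $N=o(nt)$. For each fair coin, copy the outcome of an unused observation within distance $t$ of the cutoff on the corresponding side. With probability tending to one there are enough such observations. Their outcome densities are within $Lt$ of $p_D(\cdot|0)$, and $Nt^2\to0$.

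Now let $N/n^{2/3}\to\infty$. By discarding outputs we may assume $N\le n$. Choose $\delta_n=o(n^{-1/3})$ such that $N\delta_n^2\to\infty$ and $n/k=o(\delta_n)$. Use (7) with the categories as tiles and $g(x)=\alpha(x-\delta_n)$. For small $\alpha$ these populations lie in $\mathcal P(L)$. In Lemma 3 we have

$$\mu_0\le n/k=o(\delta_n),\qquad \Delta\le(n\delta_n^3+n/k)^{1/2}+2/n\to0 .$$

Put $\omega_y=(2/N)\sum_iD_i1\{Y_i=y\}$, so that $\sum_y\omega_y\le2$. Consider the event

$$\sum_y\omega_y^2\le\delta_n/\sqrt N,\qquad \sum_y\theta_y\omega_y\le-\alpha\delta_n/2. \tag{14}$$

Under the target law, $E\sum_y\omega_y^2\le2/N+L/k=o(\delta_n/\sqrt N)$. The sum $\sum_y\theta_y\omega_y$ has variance at most $2/N=o(\delta_n^2)$ and mean $\bar\theta-\alpha\delta_n(1-\bar\theta^2)$, where $\bar\theta$ is the average sign. For uniform $\theta$ we have $E\bar\theta^2=1/k=o(\delta_n^2)$. The average probability of (14) therefore tends to one.

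After any conversion, set the weights to zero when the first condition in (14) fails. Lemma 3 with $t=\alpha\delta_n/4$ bounds the average probability of (14) by $C/(\delta_n\sqrt N)+\Delta\to0$. Hence $N$ is not attainable.

(c) Choose $t=o(n^{-1/5})$ with $N=o(nt)$. For each fair coin take two unused units from the corresponding arm, located at $x_-\in[-t,0)$ and $x_+\in(0,t]$. Report the outcome of the first with probability $x_+/(x_+-x_-)$, and that of the second otherwise. These are the weights of linear interpolation, so the resulting density is within $Ct^2$ of $p_D(\cdot|0)$. There are enough units with probability tending to one, and $Nt^4\to0$. □

The window arguments in (c) and in the first half of (b) are of a classical kind (Falk et al., 2011, Chapter 3). The orders $n^{2/3}$ and $n^{4/5}$ are the effective sample sizes of the Nadaraya–Watson estimator at a boundary and in the interior. Part (a) shows that reflection closes this gap when the outcome space is not too rich, and goes beyond $n^{4/5}$ when $s>2$. Parts (b) and (c) show that for very rich outcomes the gap is a property of the RD design itself.

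## 5 Conclusions

We have applied Hestenes' reflection to a sample instead of an estimator. Under Assumption 1 and $\lambda_n/\log n\to\infty$, an RD sample can be converted into a randomized experiment of almost the same size, with the same effects at the cutoff and a larger Hölder constant. For $s>1$ and continuous or increasingly fine outcomes, no conversion exists when $\lambda_n\to0$. These results give a precise sense in which an RD design is an experiment, and they show where the comparison fails.

Some cases remain open. We do not decide the range in which $\lambda_n$ lies between a constant and a multiple of $\log n$, which includes $\Gamma=2$ with fixed $k$. Theorem 2 does not cover $s\le1$ or a fixed finite outcome set. We have also made no attempt to minimize $L'$ or the number of donors used by the factory, and both would matter in samples of practical size.

## A Supporting lemmas

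**Lemma 1.** *Let $T(x,v)$ be the Taylor polynomial of $\pi(\cdot,v)$ at zero, of degree $\lfloor s\rfloor$. The following bounds hold under Assumption 1.*

*(a) For $j\ge0$, $|x|\le t_j$ and $0\le\alpha\le\lfloor s\rfloor+1$, we have $|\partial_x^\alpha(\pi_j-T)|\le Ct_j^{s-\alpha}$.*

*(b) For $j\ge0$, $|x|\le t_j$ and $i\ge1$, the restriction of $\pi_j(x,\cdot)$ to any line in coordinate $i$ has $C^{s_i}$ norm at most $C$.*

*(c) $\|\tilde\pi\|\le C_w$.*

*Proof.* Let $B$ have level $j$ and tile $J$. On the rectangle $[0,t_j]\times J^*$, let $I_i$ denote interpolation at $\rho+1$ equally spaced nodes in coordinate $i$. Each $I_i$ is bounded in the supremum norm. By Taylor's theorem and the choice of side lengths, $|(1-I_i)\pi|\le Ct_j^s$. The polynomial $Q=I_0\cdots I_{d+q}\pi\in\mathbb P$ therefore satisfies

$$|\pi-Q|=\Big|\sum_iI_0\cdots I_{i-1}(1-I_i)\pi\Big|\le Ct_j^s .$$

Interpolation at the random nodes reproduces $Q$, so $\Pi_B-Q=E\sum_i\ell_i\,(\pi-Q)(W_i)$. Hence

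$$|\Pi_B-\pi|\le Ct_j^s\quad\text{on }[0,t_j]\times J^*. \tag{15}$$

We also use the following consequence of the equivalence of norms on polynomials. If a polynomial of degree at most $\rho$ is bounded by $A$ on an interval of length $l$, then its derivative of order $\alpha$ is bounded by $CAl^{-\alpha}$ on the concentric interval of length $3l$.

(a) By (15) and Taylor's theorem, $|\pi_j-T|\le Ct_j^s$ for $0\le x\le t_j$. The difference is a polynomial in $x$, so the claim follows.

(b) Since $\pi_j$ is a polynomial in $x$, its value at any $|x|\le t_j$ is a linear combination, with bounded coefficients, of its values at $\rho+1$ fixed nodes in $[0,t_j]$. We may thus assume $0\le x\le t_j$.

Fix a line in coordinate $i$. Let $l$ be the side length of the tiles in that coordinate, so that $t_j^s\le Cl^{s_i}$. Let $u$ be a point of the line, and let $T_u$ be the Taylor polynomial of $\pi$ along the line at $u$, of degree $\lfloor s_i\rfloor$.

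At most $3^{d+q}$ tiles have $u\in J^*$. For each of them the line meets $J^*$ in a segment of length between $l$ and $3l$, on which $|\Pi_B-T_u|\le Cl^{s_i}$ by (15). Applying Leibniz' rule to $\pi_j-T_u=\sum\phi_J(\Pi_B-T_u)$ at $u$ gives

$$|\partial_i^\alpha(\pi_j-\pi)|\le Cl^{s_i-\alpha}\quad(\alpha\le\lfloor s_i\rfloor),\qquad|\partial_i^{\lfloor s_i\rfloor+1}\pi_j|\le Cl^{s_i-\lfloor s_i\rfloor-1}.$$

The first bound and $\|\pi\|\le C$ control the derivatives of $\pi_j$, and its Hölder quotient over distances at least $l$. The second bound controls the quotient over shorter distances.

(c) For $x<0$, the function $\tilde\pi(x,\cdot)$ is a convex combination of $1/2$ and of functions covered by (b). This settles the coordinates $i\ge1$. For the coordinate $x$, write on $x<0$

$$\tilde\pi=\Big\{\chi_{j_0}T+\frac{1-\chi_{j_0}}2\Big\}+R,\qquad R=\sum_{j\ge j_0}\psi_j\,(\pi_j-T).$$

The term in braces has $C^s$ norm at most $C_w$ and equals $T$ near zero. It therefore joins $\pi$ in a function on $[-1,1]$ of norm at most $C_w$.

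At most three terms of $R$ are nonzero near a given $x<0$, and for these $t_j\asymp w|x|$. By (a),

$$|\partial_x^\alpha R|\le C_w|x|^{s-\alpha},\qquad\alpha\le\lfloor s\rfloor+1 .$$

Continued by zero on $x\ge0$, the function $R$ has $\lfloor s\rfloor$ continuous derivatives. Consider its Hölder quotient at $x'<x\le0$. If $x-x'\ge|x'|/2$, use the bound with $\alpha=\lfloor s\rfloor$. Otherwise use the mean value theorem and the bound with $\alpha=\lfloor s\rfloor+1$. In both cases the quotient is at most $C_w$. □

**Lemma 2.** *Impute one outcome with unlimited donors. Suppose that the box $B$ can be selected only when the proposal lies in a set $A\subset\mathcal Y$, and let $U$ be the number of times it is selected. There is a constant $\gamma>0$, depending only on $b$ and $\Lambda$, such that $Ee^{\gamma U}\le1+\nu(A)$.*

*Proof.* By the uniform tail bound for the factory, we can choose $\gamma$ so that $E_ue^{\gamma H}\le1+b^2/2$ for all $u\in I$. Let $y_i$ and $H_i$ be the proposal and the number of basic coins in round $i$. Put $V_i=H_i1\{y_i\in A\}$, and let $i^*$ be the round in which a proposal is accepted. Then $U\le\sum_{i\le i^*}V_i$, so

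$$e^{\gamma U}-1\le\sum_{i\ge1}(e^{\gamma V_i}-1)\prod_{i'<i}e^{\gamma V_{i'}}1\{\text{round }i'\text{ rejects}\}.$$

The rounds are i.i.d., and each accepts with probability at least $b^2$. Thus

$$E(e^{\gamma V_1}-1)\le\frac{b^2}2\nu(A),\qquad E\big(e^{\gamma V_1}1\{\text{round 1 rejects}\}\big)\le1-\frac{b^2}2 .$$

Summing the geometric series proves the claim. □

**Lemma 3.** *Let $\theta$ be uniform on $\{-1,1\}^K$, and draw an RD sample of size $n$ from the population (7). Let $(\omega_J)$ be any randomized statistic of the sample with $\omega_J\ge0$, $\sum_J\omega_J\le A_1$ and $\sum_J\omega_J^2\le A_2$. Write $g_\pm=\max(\pm g,0)$, and put*

$$\mu_0=\frac nK\int_0^1|g|,\qquad\Delta=\Big(n\int_0^1g_-^2+\frac n{K_y}\int_0^1g^2\Big)^{1/2}+\frac2n .$$

*Then, for every $t>0$,*

$$\Pr\Big\{\sum_J\theta_J\omega_J\le-A_1\mu_0-t\Big\}\le\frac{A_2}{t^2}+\Delta,$$

$$\Pr\Big\{\Big|\sum_J\theta_J\omega_J\Big|\ge t\Big\}\le\frac{A_2}{t^2}\Big(1+2n\int_0^1g^2+K\mu_0^2\Big)+\Delta .$$

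*Proof.* Draw a Poisson number of observations with mean $2n$. Compute $\omega$ from $n$ of them taken in random order, and set $\omega=0$ if there are fewer than $n$. By Chebyshev's inequality, this changes probabilities by at most $2/n$. The observations with $x\ge0$ now form a Poisson process of intensity $n\{1+g(e_\theta-\bar e_\theta)\}\,dx\,dv$. The other observations are independent of this process and of $\theta$.

Replace this intensity by $n(1+g_+e_\theta)\,dx\,dv$. The squared total variation distance between two Poisson processes is at most the integral of the squared difference of the square roots of their intensities. Here both factors multiplying $n$ are at least $1/2$, and they differ by $g_-e_\theta+g\bar e_\theta$. The integral is therefore at most

$$n\int_0^1g_-^2+n\int_0^1g^2\int\bar e_\theta^2 .$$

By (8) and Jensen's inequality, the two modifications together change probabilities by at most $\Delta$.

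In the modified model the likelihood factorizes over tiles. Given the data and $\omega$, the signs are independent with means $\mu_J=\tanh\Xi_J$, where

$$\Xi_J=\sum_{i:X_i\ge0}\operatorname{artanh}\{g_+(X_i)\beta_J(Z_i,Y_i)\}-n\int_0^1g_+\int\beta_J .$$

The sum is nonnegative, and the subtracted term is at most $\mu_0$. Hence

$$\mu_J\ge-\mu_0\quad\text{for every }J. \tag{16}$$

The intensity is at most $5n/4$, and $\operatorname{artanh}u\le16u/15$ for $0\le u\le1/4$. Given $\theta$, the variable $\Xi_J$ thus has mean at most $\mu_0$ in absolute value and variance at most $(2n/K)\int_0^1g^2$. Consequently

$$E\sum_J\mu_J^2\le2n\int_0^1g^2+K\mu_0^2. \tag{17}$$

Given the data and $\omega$, the sum $\sum_J\theta_J\omega_J$ has variance at most $A_2$ and, by (16), mean at least $-A_1\mu_0$. Chebyshev's inequality gives the first claim. By the Cauchy–Schwarz inequality, its conditional second moment is at most $A_2(1+\sum_J\mu_J^2)$. Markov's inequality and (17) give the second claim. □
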